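# A SHORT PROOF OF AN O(log k) APPROXIMATION FOR THE MINIMUM-COST k-VERTEX CONNECTED SUBGRAPH, ON AT LEAST 4k VERTICES

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

ABSTRACT. Consider a $k$-vertex connected undirected graph with nonnegative edge costs and at least $6k^2$ vertices. Cheriyan, Vempala and Vetta showed how to find, in polynomial time, a $k$-vertex connected spanning subgraph whose cost is at most $6(1+\frac12+\cdots+\frac1k)$ times the value of the standard linear programming relaxation. We give a short, self-contained proof that needs only $4k$ vertices. It uses neither Mader's theorem on 3-critical graphs nor submodular flows.

*Key words and phrases.* approximation algorithm, fragment, intersecting family, linear programming relaxation, vertex connectivity.

## 1. Introduction

Let $k$ be a positive integer, and let $G=(V,E)$ be a simple undirected graph with $n$ vertices and a cost $c_e\ge0$ on each edge. The *mincost $k$-VCSS* problem asks for a cheapest spanning subgraph of $G$ that is $k$-vertex connected, or $k$-connected for short. (This means that it has more than $k$ vertices and cannot be disconnected by deleting fewer than $k$ of them.) For $n\ge6k^2$, Cheriyan, Vempala and Vetta [5] find a solution of cost at most $6(1+\frac12+\cdots+\frac1k)$ times the linear programming bound, in time $O(k^2n^4(n+k^{2.5}))$. We prove the same guarantee for $n\ge4k$, in time $O(k^3n^4)$.

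The proof in [5] rests on Mader's bound on the order of 3-critical graphs [13] and on the submodular flow algorithm of Frank and Tardos [7]. Better guarantees have been found since. For raising the connectivity from $\ell$ to $\ell+1$, Nutov [15] obtained ratio 4 when $n\ge3\ell-5$, and Belgi and Nutov [2] obtained ratio $17/3$ for all $n$. These results start from an analysis in [14] of the primal-dual method on a family of cuts that is not closed under union. The method covers only part of such a family, so they need a packing argument for the surviving cuts and a further stage to cover them. By a longer argument, Belgi and Nutov [3] obtained ratio 23 for the mincost $k$-VCSS problem itself. Our contribution is a simpler proof of the theorem of [5], not a better ratio.

The proof uses two standard facts, both proved below: an uncrossing lemma for minimum vertex cuts (see Jordán [10]), and Frank's result on covering an intersecting family [6]. As in [5], the connectivity is raised one unit at a time, each unit takes three covers, and the cost is bounded by the scaling argument of [8]. The first two covers ensure that no side of a remaining cut lies inside the separator of another. The third then finishes the job, by the classical argument about smallest sides, or atoms [12].

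The property reached after two covers is the *independence-freeness* of Jackson and Jordán [9]. The plan of reaching it by two rooted computations is due to Cheriyan and Végh [4]. They raise the connectivity all at once, start from an arbitrary set of roots, and need about $k^4$ vertices. The step that appears to be new here is to take the two sides of a single minimum cut as the two sets of roots. Lemma 2.3 shows in a few lines that this works, and it takes the place of Mader's theorem. When the small sides of cuts yield no suitable cut, they already form an intersecting family; a similar observation is used in [3].

## 2. Notation and preliminary results

From now on, $G$ is $k$-connected and $n\ge4k$. Two sets *meet* if their intersection is nonempty.

**2.1. The linear program.** For disjoint nonempty sets $X,Y\subseteq V$, let $\delta(X,Y)$ be the set of edges of $G$ with one end in each. The linear program of [5] is

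$$
\begin{aligned}
z(k)\;=\;\text{minimize}\quad&\sum_{e\in E}c_ex_e\\
\text{subject to}\quad&\sum_{e\in\delta(X,Y)}x_e\;\ge\;k-(n-|X|-|Y|)&&\text{for all such }X,Y,\\
&0\le x_e\le1&&\text{for all }e\in E.
\end{aligned}
$$

Every $k$-VCSS gives a feasible solution. Indeed, by Menger's theorem it has $k$ internally disjoint paths from a vertex of $X$ to a vertex of $Y$. At most $n-|X|-|Y|$ of them leave $X\cup Y$, and each of the others uses an edge of $\delta(X,Y)$. We fix an optimal solution $x$, which is needed only in the analysis.

**2.2. Fragments.** In the rest of this section, $0\le\ell<k$ and $H$ is an $\ell$-connected spanning subgraph of $G$. For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ that are adjacent in $H$ to a vertex of $X$, and let $X^*=V-(X\cup N(X))$. If $X$ and $X^*$ are both nonempty, then $N(X)$ separates them. Hence $|N(X)|\ge\ell$, that is,

$$|X|+|X^*|\le n-\ell.\tag{1}$$

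We call $X$ a *fragment* if $X$ and $X^*$ are nonempty and equality holds in (1). If $H$ has no fragment, then it is $(\ell+1)$-connected.

We use two consequences of (1) without further mention. First, if $A$ is a fragment, then $A^*$ is a fragment and $A^{**}=A$, because $A\subseteq A^{**}$. Second, suppose that edges are added to $H$ while $\ell$ stays fixed. This can only shrink the sets $X^*$. So every fragment $A$ of the new graph is a fragment of $H$ with the same $A^*$, and no added edge joins $A$ to $A^*$.

**Lemma 2.1.** *Let $A$ and $B$ be fragments that meet. Suppose that $A^*$ meets $B^*$, or that $|A\cup B|<n-\ell$. Then $A\cap B$ and $A\cup B$ are fragments, and*

$$(A\cap B)^*=A^*\cup B^*,\qquad(A\cup B)^*=A^*\cap B^*.$$

*Proof.* By definition, $(A\cap B)^*\supseteq A^*\cup B^*$ and $(A\cup B)^*=A^*\cap B^*$. Therefore

$$|A\cap B|+|A^*\cup B^*|\le n-\ell,\qquad|A\cup B|+|A^*\cap B^*|\le n-\ell.$$

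The first inequality follows from (1). So does the second, unless $A^*\cap B^*=\emptyset$, in which case it holds strictly by hypothesis. But the two left sides add up to $|A|+|A^*|+|B|+|B^*|=2(n-\ell)$. So both are equalities and $A^*\cap B^*\ne\emptyset$. By (1), the set $(A\cap B)^*$ can be no larger than $A^*\cup B^*$. □

**2.3. Intersecting families.** A family of fragments is *intersecting* if it contains the intersection and the union of any two members that meet. By Lemma 2.1, the family $\mathcal F[U]$ of all fragments contained in $U$ is intersecting whenever $|U|<n-\ell$.

As in [11], we regard each edge $e$ of $G$ as two opposite *arcs*, each of cost $c_e$. An arc *enters* a fragment $A$ if its tail is in $A^*$ and its head is in $A$. A set of arcs *covers* a family if every member is entered by one of them. For two members $A,B$ of an intersecting family that meet, the formulas of Lemma 2.1 show that

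$$\text{an arc that enters }A\cap B\text{ or }A\cup B\text{ also enters }A\text{ or }B.\tag{2}$$

We prove the next lemma by the local ratio method [1].

**Lemma 2.2** (Frank [6])**.** *Every intersecting family $\mathcal F$ of fragments has a cover of cost at most $2z(k)/(k-\ell)$.*

*Proof.* Give both arcs of each edge $e$ the value $x_e/(k-\ell)$, and call the resulting vector $y$. Its cost is $2z(k)/(k-\ell)$. By the constraint for the pair $A,A^*$, the arcs entering any fragment $A$ have total value at least 1. We show by induction on $|\mathcal F|$ that, for any arc weights $w\ge0$, there is an inclusion-minimal cover $K$ with $w(K)\le w\cdot y$.

If $\mathcal F$ is empty, take $K=\emptyset$. Otherwise, choose a smallest member $C$ of $\mathcal F$. Since $\mathcal F$ is intersecting, every member that meets $C$ contains $C$. Let $a$ be an arc of least weight entering $C$, and let $\varepsilon$ be its weight. Subtract $\varepsilon$ from the weight of every arc entering $C$, to get $w'\ge0$.

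By (2), the members not entered by $a$ form a smaller intersecting family. Let $K'$ be its cover given by induction for $w'$. Put $K=K'$ if this covers $\mathcal F$, and $K=K'\cup\{a\}$ otherwise. Then $K$ is a minimal cover of $\mathcal F$, and

$$w'(K)=w'(K')\le w'\cdot y\le w\cdot y-\varepsilon.$$

It remains to show that only one arc of $K$ enters $C$, for then $w(K)=w'(K)+\varepsilon$.

Suppose that distinct arcs $f,g\in K$ enter $C$. As $K$ is minimal, $f$ is the only arc of $K$ entering some member $A$, and $g$ is the only one entering some member $B$. Both members meet $C$, so both contain it. Thus $A\cup B\in\mathcal F$, and some arc of $K$ enters $A\cup B$. By (2), this arc is $f$ or $g$. Its head is then in $C\subseteq A\cap B$, and its tail is in $A^*\cap B^*$. So it enters both $A$ and $B$, a contradiction. □

**2.4. Fragments that meet both sides of a cut.**

**Lemma 2.3.** *Let $M$, $B$ and $C$ be fragments. If each of $B$, $B^*$ and $C$ meets both $M$ and $M^*$, then $C$ meets $B$ or $B^*$.*

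*Proof.* Suppose that $C$ meets neither. Since $n>3\ell$, some vertex $v$ lies outside $N(M)\cup N(B)\cup N(C)$. We are free to exchange $M$ with $M^*$, and $B$ with $B^*$, so assume that $v\in M\cap B$. Then $v\notin C$, and hence $v\in C^*$.

By Lemma 2.1, $Y=M^*\cup B^*$ is a fragment with $Y^*=M\cap B$. Now $Y\cap C=M^*\cap C$ is nonempty, and $v\in Y^*\cap C^*$. So Lemma 2.1 also applies to $Y$ and $C$, and gives

$$(M^*\cap C)^*=(M\cap B)\cup C^*.$$

The left side contains $M$, and therefore meets $C$. The right side does not meet $C$. This is a contradiction. □

## 3. The algorithm and its analysis

Begin with the edgeless graph $H_0$ on $V$, which is 0-connected. Iteration $\ell=0,1,\ldots,k-1$ turns the $\ell$-connected graph $H_\ell$ into $H_{\ell+1}$ in two steps. Call a fragment *small* if it has at most $\ell$ vertices. To *buy* a cover of a family is to construct it as in Lemma 2.2 and add the underlying edges to the graph.

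*Step 1.* Here all fragments, and the set $M^*$, are taken in $H_\ell$. If two small fragments meet, then their union has fewer than $2\ell<n-\ell$ vertices, so Lemma 2.1 applies to them. Hence there are two cases.

- (a) The small fragments form an intersecting family. Buy a cover of it.
- (b) Two small fragments meet, and their union is a fragment $M$ with $\ell<|M|<2\ell$. Then $|M^*|>n-3\ell>\ell$ as well, so $\mathcal F[V-M]$ and $\mathcal F[V-M^*]$ are intersecting families. Buy a cover of each.

Call the resulting graph $H'$.

*Step 2.* Here all fragments are taken in $H'$. If there are any, choose a smallest fragment $C$ and buy a cover of $\mathcal F[C^*]$, which is intersecting because $|C^*|<n-\ell$. The resulting graph is $H_{\ell+1}$.

**Lemma 3.1.** *If $H_\ell$ is $\ell$-connected, then $H_{\ell+1}$ is $(\ell+1)$-connected.*

*Proof.* Let $B$ be any fragment of $H'$. It suffices to show that Step 2 adds an edge between $B$ and $B^*$.

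First, $C$ meets $B$ or $B^*$. In case (a), $H'$ has no small fragment, so $|C|>\ell=|N(B)|$. In case (b), every fragment of $H'$ meets both $M$ and $M^*$, so Lemma 2.3 applies in $H_\ell$.

By symmetry, assume that $C$ meets $B^*$. Since $C$ is a smallest fragment,

$$|C\cup B^*|<|C|+|B^*|\le|B|+|B^*|=n-\ell.$$

By Lemma 2.1, $C\cap B^*$ is a fragment of $H'$, and so it equals $C$. Thus $C\subseteq B^*$, or equivalently $B\subseteq C^*$. Hence the cover bought in Step 2 has an arc entering $B$. □

**Theorem 3.2.** *Let $G$ be a $k$-connected undirected graph with nonnegative edge costs and $n\ge4k$ vertices (in particular, $n\ge6k^2$ suffices). The algorithm finds a $k$-VCSS of cost at most $6(1+\frac12+\cdots+\frac1k)\,z(k)$, and it can be implemented in time $O(k^3n^4)$.*

*Proof.* By Lemma 3.1, $H_k$ is $k$-connected. Each iteration buys at most three covers, so Lemma 2.2 gives

$$c(H_k)\le\sum_{\ell=0}^{k-1}3\cdot\frac{2z(k)}{k-\ell}=6\Bigl(1+\frac12+\cdots+\frac1k\Bigr)z(k).$$

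For the running time, note that the sets $C$ chosen in the recursion of Lemma 2.2 are distinct, and that any two of them are disjoint or nested. So the recursion has fewer than $2n$ levels, each cover has fewer than $2n$ arcs, and the current graph always has $O(kn)$ edges.

We need one kind of query. Given vertices $u,v,v'$ and a set $J$ of $O(n)$ arcs, it returns the unique minimal fragment $A$ that has $v,v'\in A$ and $u\in A^*$ and is entered by no arc of $J$, if one exists. To answer it, form the digraph consisting of $J$ and both arcs of each current edge. We seek a cut of $\ell$ vertices that separates $u$ from $\{v,v'\}$ and lies closest to $\{v,v'\}$. This takes $O(k)$ augmenting path searches, and so $O(k^2n)$ time.

Every family in the recursion consists of the fragments that are not entered by the arcs chosen so far and satisfy a condition inherited by subsets (being small, or lying in a given set). Hence the $O(n^2)$ queries with $v=v'$ find a smallest member or show that there is none. Adding $K'$ to $J$, we test in the same way whether $K'$ covers the family. Thus one cover takes $O(n^3)$ queries. The fragment $C$ of Step 2 is found likewise.

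To choose the case in Step 1, fix $v$ and make the queries for all $u,v'$, with $J=\emptyset$. Every small fragment containing $v$ lies in the union of the small answers. Merge these answers one at a time. If the union ever has more than $\ell$ vertices, then the first such union serves as $M$ in case (b). If this happens for no $v$, then case (a) holds.

So each of the $k$ iterations makes $O(n^3)$ queries, and these dominate the remaining work. The total time is $O(k^3n^4)$. □
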